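# A Short Proof of Information-Theoretic Regret Bounds for Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Lu and Van Roy that bounds the Bayesian regret of Thompson sampling and an optimistic algorithm in Dirichlet MDPs by the information gained about the environment. The proof rests on one observation: the information in a single draw controls the entire total variation error of a Dirichlet vector. Dependence between transitions and value functions then plays no role, and one argument covers tabular and factored MDPs. The argument also removes the burn-in terms from the original bounds. For Thompson sampling, it uses no confidence sets and leaves no additive error.

## 1 Introduction

We study an agent that interacts with an unknown Markov decision process (MDP) for $L$ episodes of length $\tau$. The agent starts from a prior over the MDP and must weigh immediate reward against what it could learn for later episodes. A natural way to judge it is to compare its regret with the mutual information $I_L$ between the MDP and everything it observes.

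Lu and Van Roy [1] make this comparison for independent Beta and Dirichlet priors. Their main result is that Thompson sampling and an upper confidence bound (UCB) algorithm have Bayesian regret $\tilde O(\tau\sqrt{\tau L I_L})$ in tabular MDPs, with an analogous bound in factored MDPs. Their tabular proof controls the transition error in the direction of a value function that itself depends on the transitions. For this it imports Gaussian–Dirichlet stochastic dominance [2] and a concentration lemma for correlated value functions [3, Lemma 3]. It also uses a second confidence event and counts visits to rarely seen states. Factored MDPs receive a separate proof.

We prove both MDP bounds, for the same algorithms and priors, without these ingredients. (We do not revisit the linear bandit example of [1].) Our approach is to bound the transition error in all directions at once. This ordinarily costs the square root of the number of states, unavoidably so [4]. Here it costs nothing, because the information in one observation grows with the number of states at the same rate as the squared error. Once this is established in Lemma 1, a telescoping sum and the Cauchy–Schwarz inequality finish the proof.

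The closest work is [1] itself. It contains the digamma formula for the information in one draw, and uses it to obtain a dimension-free lower bound. We rederive the formula and keep its dependence on dimension. Combining Cauchy–Schwarz with the chain rule is the method of Russo and Van Roy [5], and telescoping the value function of the sampled model comes from Osband, Russo, and Van Roy [6]. Our tail bound resembles the multinomial inequality of Weissman et al. [7]. Its proof passes to independent gamma variables by Jensen's inequality, a device used for beta tails by Dümbgen and Wellner [8].

Also related is the work of Hao and Lattimore [9], who, like us, compare a sampled model with the posterior mean. They allow more general priors on time-inhomogeneous MDPs, but their information ratio is linear in the number of state-action pairs, whereas the theorem considered here requires logarithmic dependence. Goo and Hong [10] prove minimax regret bounds for Thompson sampling under arbitrary priors. Those bounds do not shrink with $I_L$.

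## 2 Problem formulation

We describe tabular and factored MDPs together. A model $M=(p_1,\dots,p_D)$ is a list of probability vectors, called *rows*. Row $z$ is a distribution on $N_z\ge2$ symbols.

Each state-action pair selects, by a known rule, $d=m+n$ distinct rows, where $m,n\ge1$. The agent observes one independent draw from each. The first $m$ draws lie in $\{0,1\}$, and their sum is the reward. The other $n$ draws are the coordinates of the next state. An episode starts from a known state distribution and has steps $t=0,\dots,\tau-1$, so its total reward lies in $[0,B]$ with $B=m\tau$. If the terminal state is not recorded, we omit the $n$ transition draws from the last step. Nothing below depends on this convention.

We make the same assumption on the prior as [1].

**Assumption 1.** The rows are independent, and $p_z$ is Dirichlet with every parameter at least $2/N_z$.

Let $\overline V^{\tilde M}_\mu$ be the expected total reward of a policy $\mu$ in a model $\tilde M$. Let $V^{\tilde M}_t$ be the optimal value function of $\tilde M$ at step $t$, with $V^{\tilde M}_\tau=0$. An algorithm that follows $\mu_\ell$ in episode $\ell$ has Bayesian regret

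$$\mathbb E[\mathrm{Regret}(L)]=\sum_{\ell=1}^L\mathbb E\Big[\max_\mu\overline V^M_{\mu}-\overline V^M_{\mu_\ell}\Big].$$

Writing $Y_\ell$ for the trajectory of episode $\ell$, its information gain is $I_L=I(M;\mu_1,Y_1,\dots,\mu_L,Y_L)$.

## 3 Preliminaries

### 3.1 Basic quantities

The total variation distance is $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1=\sum_i(p'_i-p_i)_+$. For product distributions $q=\bigotimes_jp_j$ and $q'=\bigotimes_jp'_j$ and any $f$ with values in $[0,B]$, changing one factor at a time gives

$$|(q-q')^\top f|\le B\sum_j\mathrm{TV}(p_j,p'_j).\tag{1}$$

For $p\sim\mathrm{Dirichlet}(\alpha)$, write $\overline\alpha=\sum_i\alpha_i$ and $\overline p=\mathbb Ep=\alpha/\overline\alpha$. The mutual information between $p$ and one draw from $p$ is

$$J(\alpha)=\mathbb E\sum_ip_i\log(p_i/\overline p_i).$$

### 3.2 Notation under posterior distributions

Let $\mathcal F_{\ell t}$ be everything the agent knows just before the draws of step $t$ in episode $\ell$, including its own random choices. Let $Z_{\ell t}$ be the set of rows about to be drawn. Given $\mathcal F_{\ell t}$, the rows are independent Dirichlet vectors, whose parameters $\alpha_{\ell tz}$ are the prior parameters plus the observed counts. We write $\overline p_{\ell tz}$ for the posterior means and set $J_{\ell tz}=J(\alpha_{\ell tz})$.

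Given the past, policies, actions, and initial states carry no information about $M$. The information in draws from independent rows adds. The chain rule therefore gives

$$I_L=\mathbb E\sum_{\ell,t}\sum_{z\in Z_{\ell t}}J_{\ell tz}.\tag{2}$$

### 3.3 Algorithms

Both algorithms choose a model $\hat M_\ell=(\hat p_{\ell z})_z$ at the start of episode $\ell$ and follow a policy $\mu_\ell$ that is greedy for its optimal value function.

*Thompson sampling* draws $\hat M_\ell$ from the posterior.

The *UCB algorithm* of [1] takes the model of largest optimal value in a set $\mathcal M_\ell$, defined as follows. Fix $\delta\in(0,1]$. Let $J^{\min}_{\ell z}$ be the smallest value that $J_{\ell tz}$ can take over all steps and possible trajectories of the coming episode, and put

$$\beta=\log\frac{4D\tau}{\delta},\qquad b_{\ell z}=\sqrt{24\beta J^{\min}_{\ell z}}.$$

Call row $z$ *constrained* if $\overline\alpha_{\ell0z}\ge\tau-1$. A model $\tilde M$ belongs to $\mathcal M_\ell$ if each constrained reward row satisfies $\mathrm{TV}(\tilde p_z,\overline p_{\ell0z})\le b_{\ell z}$, and each constrained transition row satisfies

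$$\begin{aligned}
|(\tilde p_z-\overline p_{\ell0z})^\top V^{\tilde M}_{t+1}|&\le\tau\, b_{\ell z}\ \text{ for all }t&&\text{(tabular version, }m=n=1),\\
\mathrm{TV}(\tilde p_z,\overline p_{\ell0z})&\le\sqrt\kappa\, b_{\ell z}&&\text{(factored version).}
\end{aligned}$$

In [1], $\kappa$ is an upper bound $K$ on the number of values of a coordinate. We allow any $\kappa\ge1$, and set $\kappa=1$ for the tabular version.

## 4 Information-theoretic deviation bounds

The error of a Dirichlet vector and the information in one draw are governed by the same quantity,

$$w(\alpha)=\frac1{\overline\alpha}\sum_i\min(\alpha_i,1).$$

The sum can be read as the number of symbols that the agent considers plausible.

**Lemma 1.** *Let $p\sim\mathrm{Dirichlet}(\alpha)$ on $N\ge2$ symbols, with every $\alpha_i\ge2/N$. Then*

*(a) $\mathbb P\big(\mathrm{TV}(p,\overline p)^2>x\,w(\alpha)\big)\le e^{2-x}$ for all $x\ge0$;*

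*(b) $2/\overline\alpha\le w(\alpha)\le12J(\alpha)$.*

Both parts follow from writing $p$ as a normalized vector of gamma variables. Full proofs of the results in this section are in the appendix.

To pass from rows to regret, we compare the chosen model with the agent's current prediction of the next outcome. Let $r$ and $s'$ denote the reward and next state of an outcome, and define

$$\hat q_{\ell t}=\bigotimes_{z\in Z_{\ell t}}\hat p_{\ell z},\qquad
\overline q_{\ell t}=\bigotimes_{z\in Z_{\ell t}}\overline p_{\ell tz},\qquad
f_{\ell t}=r+V^{\hat M_\ell}_{t+1}(s')\in[0,B].$$

The *one-step error* is $e_{\ell t}=(\hat q_{\ell t}-\overline q_{\ell t})^\top f_{\ell t}$. The true model does not appear in it.

**Lemma 2.** *Suppose that there are random variables $\gamma_\ell\ge0$ with $\mathbb E\gamma_\ell^2\le\gamma^2$ such that, for all $\ell$ and $t$,*

$$e_{\ell t}\le B\sum_{z\in Z_{\ell t}}\Big(\gamma_\ell\sqrt{J_{\ell tz}}+12\tau J_{\ell tz}\Big).\tag{3}$$

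*Then*

$$W:=\sum_{\ell=1}^L\mathbb E\Big[\overline V^{\hat M_\ell}_{\mu_\ell}-\overline V^M_{\mu_\ell}\Big]\le B\big(\gamma\sqrt d+\sqrt{12}\big)\sqrt{\tau LI_L}.$$

The term linear in $J_{\ell tz}$ pays for the movement of the posterior within an episode and for unconstrained rows. This is why no burn-in period is needed. Checking (3) with Lemma 1 gives the main result.

**Theorem 3.** *Under Assumption 1, Thompson sampling satisfies*

$$\mathbb E[\mathrm{Regret}(L)]\le5B\sqrt{(3+\log D)\,d\,\tau L\,I_L},$$

*and UCB satisfies*

$$\mathbb E[\mathrm{Regret}(L)]\le7B\sqrt{\kappa\beta\,d\,\tau L\,I_L}+2m\delta L.$$

Every posterior again satisfies Assumption 1. The case $L=1$, applied to the current posterior, therefore also gives the per-episode bounds of [1].

## 5 Examples

We now read off the two bounds of [1], taking $\delta=1/L$ as is done there.

### 5.1 Tabular MDPs

A tabular MDP has one reward row and one transition row for each pair in $\mathcal S\times\mathcal A$. Thus $m=n=1$ and $D=2|\mathcal S||\mathcal A|$.

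**Proposition 4.** *In a tabular MDP, the Bayesian regrets of Thompson sampling and UCB are at most, respectively,*

$$8\tau\sqrt{\tau LI_L\big(3+\log(2|\mathcal S||\mathcal A|)\big)}\qquad\text{and}\qquad10\tau\sqrt{\tau LI_L\log(8|\mathcal S||\mathcal A|\tau L)}+2.$$

This is the $\tilde O(\tau\sqrt{\tau LI_L})$ bound of [1], without the additive term $|\mathcal S||\mathcal A|\tau^2$ that arises in the original proof.

### 5.2 Factored MDPs

A factored MDP with $m$ reward factors and $n$ transition factors has one row for each factor and each value of that factor's scope. Thus $D$ is the sum of the sizes of the factors' domains, as in [1].

**Proposition 5.** *In a factored MDP, the Bayesian regrets of Thompson sampling and UCB are at most, respectively,*

$$5m\tau\sqrt{(m+n)\tau LI_L(3+\log D)}\qquad\text{and}\qquad7m\tau\sqrt{(m+n)\kappa\tau LI_L\log(4D\tau L)}+2m.$$

Taking $\kappa=K$ gives the bound $\tilde O\big(m\tau\sqrt{(m+n)K\tau LI_L}\big)$ of [1]. The factor $\sqrt K$ is absent for Thompson sampling, and UCB avoids it by taking $\kappa=1$.

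## 6 Conclusion

Under Dirichlet priors, mutual information already accounts for the cost of bounding transition errors uniformly over value functions. This reduces the MDP regret bounds of Lu and Van Roy to an elementary estimate for gamma variables and a telescoping sum. We bounded each one-step error using the full range of the value function. It would be interesting to see whether a variance argument can improve the dependence on $\tau$ with a comparably short proof.

## Appendix A: Proofs for Section 4

### Proof of Lemma 1

Let $k=\sum_i\min(\alpha_i,1)$, so that $w(\alpha)=k/\overline\alpha$. Each summand is at least $2/N$, so $k\ge2$.

Write $p_i=G_i/G$, where the $G_i\sim\mathrm{Gamma}(\alpha_i,1)$ are independent and $G=\sum_iG_i$. The sum $G\sim\mathrm{Gamma}(\overline\alpha,1)$ is independent of $p$, so $\mathbb E[G_i\mid p]=\overline\alpha p_i$.

**(a)** Let $0\le u\le1$. Since $\overline\alpha\,\mathrm{TV}(p,\overline p)=\sum_i(\alpha_i-\overline\alpha p_i)_+$, Jensen's inequality conditional on $p$ gives

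$$\mathbb E\,e^{u\overline\alpha\,\mathrm{TV}(p,\overline p)}\le\prod_i\mathbb E\,e^{u(\alpha_i-G_i)_+}.$$

If $\alpha_i\le1$, we bound the $i$th factor by $e^{\alpha_i}$. Otherwise we bound it by

$$1+\mathbb E\,e^{u(\alpha_i-G_i)}=1+e^{\alpha_i(u-\log(1+u))}\le e^{1+\alpha_iu^2/2}.$$

The product is thus at most $e^{k+\overline\alpha u^2/2}$, and Markov's inequality gives

$$\mathbb P\big(\mathrm{TV}(p,\overline p)>u\big)\le e^{k-\overline\alpha u^2/2}.$$

This also holds for $u>1$, where the left side is zero. At $u^2=xk/\overline\alpha$, the right side equals $e^{(2-x)k/2}$, which is at most $e^{2-x}$ for $x\ge2$. For $x<2$ the claim is trivial.

**(b)** The first inequality is $k\ge2$. For the second, let $g(a)=\psi(a+1)-\log a$, where $\psi=\Gamma'/\Gamma$. A $\mathrm{Gamma}(a,1)$ variable $U$ satisfies $\mathbb E[U\log(U/a)]=a\,g(a)$. Taking expectations in the identity

$$G\sum_ip_i\log\frac{p_i}{\overline p_i}=\sum_iG_i\log\frac{G_i}{\alpha_i}-G\log\frac G{\overline\alpha}$$

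therefore gives $\overline\alpha J(\alpha)=\sum_i\alpha_ig(\alpha_i)-\overline\alpha g(\overline\alpha)$.

We have $g(a)-g(a+1)=\int_a^{a+1}\frac{dy}y-\frac1{a+1}$. By the midpoint and trapezoid bounds, the integral lies between $\frac2{2a+1}$ and $\frac1{2a}+\frac1{2a+2}$. Hence

$$\frac1{2a+1}-\frac1{2a+3}\le g(a)-g(a+1)\le\frac1{2a}-\frac1{2a+2}.$$

Since $g$ vanishes at infinity, summing over $a,a+1,\dots$ gives $\frac1{2a+1}\le g(a)\le\frac1{2a}$. Using $k\geq 2$ in the last step,

$$\overline\alpha J(\alpha)\ge\sum_i\frac{\alpha_i}{2\alpha_i+1}-\frac12\ge\frac k3-\frac12\ge\frac k{12}.\qquad\square$$

### Proof of Lemma 2

Let $s_{\ell,t}$ be the state at step $t$ of episode $\ell$, and let $r_{\ell,t+1}$ be the reward that follows. Given $\mathcal F_{\ell t}$, the outcome of this step has law $\overline q_{\ell t}$. By the Bellman equation in $\hat M_\ell$,

$$e_{\ell t}=V^{\hat M_\ell}_t(s_{\ell,t})-\mathbb E\Big[r_{\ell,t+1}+V^{\hat M_\ell}_{t+1}(s_{\ell,t+1})\,\Big|\,\mathcal F_{\ell t}\Big].$$

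The expectations telescope in $t$, so $W=\mathbb E\sum_{\ell,t}e_{\ell t}$.

There are at most $d\tau L$ triples $(\ell,t,z)$ with $z\in Z_{\ell t}$, and at most $d\tau$ in each episode. Thus (3), the Cauchy–Schwarz inequality, and (2) give

$$W/B\le\gamma\sqrt{d\tau LI_L}+12\tau I_L.$$

We also have $W/B\le L$. The last term may therefore be replaced by $\min(L,12\tau I_L)$, which is at most $\sqrt{12\tau LI_L}$. $\square$

### Proof of Theorem 3

For a model $\tilde M$, define

$$X_\ell(\tilde M)=\max_z\frac{\mathrm{TV}(\tilde p_z,\overline p_{\ell0z})^2}{w(\alpha_{\ell0z})}.$$

Lemma 1(a), applied to the posterior at the start of episode $\ell$, and a union bound give

$$\mathbb P\big(X_\ell(M)>x\big)\le\min(1,De^{2-x}),\qquad\text{and hence}\qquad\mathbb EX_\ell(M)\le3+\log D.\tag{4}$$

Next fix $\ell,t,z$ and let $\lambda=\overline\alpha_{\ell0z}/\overline\alpha_{\ell tz}\in(0,1]$. The parameter $\alpha_{\ell tz}$ is obtained from $\alpha_{\ell0z}$ by adding at most $\tau-1$ counts. Therefore $\overline p_{\ell tz}=\lambda\overline p_{\ell0z}+(1-\lambda)\nu$ for some probability vector $\nu$. Adding counts cannot decrease $\sum_i\min(\alpha_i,1)$, so Lemma 1(b) gives

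$$\lambda\,w(\alpha_{\ell0z})\le w(\alpha_{\ell tz})\le12J_{\ell tz},\qquad1-\lambda\le\frac{\tau}{\overline\alpha_{\ell tz}}\le6\tau J_{\ell tz}.\tag{5}$$

**Thompson sampling.** Put $\gamma_\ell=\sqrt{12X_\ell(\hat M_\ell)}$. Given the previous episodes, $\hat M_\ell$ and $M$ have the same law. Hence $\mathbb E[\mathrm{Regret}(L)]=W$, and $\mathbb E\gamma_\ell^2\le12(3+\log D)$ by (4). Convexity of total variation, the inequality $\lambda\le\sqrt\lambda$, and (5) give

$$\mathrm{TV}(\hat p_{\ell z},\overline p_{\ell tz})\le\lambda\sqrt{X_\ell(\hat M_\ell)\,w(\alpha_{\ell0z})}+1-\lambda\le\gamma_\ell\sqrt{J_{\ell tz}}+6\tau J_{\ell tz}.$$

By (1), this proves (3). Lemma 2 yields the stated bound, since $d(3+\log D)\ge6$ and $\sqrt{12}+\sqrt2<5$.

**UCB.** A constrained row has $\lambda\ge1/2$ along every trajectory, so (5) gives $w(\alpha_{\ell0z})\le24J^{\min}_{\ell z}$. If $X_\ell(M)\le\beta$, every constrained row therefore has $\mathrm{TV}(p_z,\overline p_{\ell0z})\le b_{\ell z}$, and so $M\in\mathcal M_\ell$ in both versions. By optimism and (4),

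$$\mathbb E[\mathrm{Regret}(L)]\le W+LBDe^{2-\beta}\le W+2m\delta L.$$

It remains to check (3) with $\gamma_\ell=\sqrt{24\kappa\beta}$. If some $z\in Z_{\ell t}$ is unconstrained, then $\overline\alpha_{\ell tz}<2\tau$, so $12\tau J_{\ell tz}\ge1$ by (5). In that case (3) follows from $e_{\ell t}\le B$.

Otherwise, let $q=\bigotimes_{z\in Z_{\ell t}}\overline p_{\ell0z}$. The constraints defining $\mathcal M_\ell$ give

$$(\hat q_{\ell t}-q)^\top f_{\ell t}\le B\sum_{z\in Z_{\ell t}}\sqrt\kappa\,b_{\ell z}\le B\sum_{z\in Z_{\ell t}}\gamma_\ell\sqrt{J_{\ell tz}}.$$

The first inequality comes from adding the reward and transition constraints in the tabular version, and from (1) in the factored version. Since $\mathrm{TV}(\overline p_{\ell0z},\overline p_{\ell tz})\le1-\lambda$, inequalities (1) and (5) also give

$$(q-\overline q_{\ell t})^\top f_{\ell t}\le B\sum_{z\in Z_{\ell t}}6\tau J_{\ell tz}.$$

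Adding the last two displays proves (3). Lemma 2 yields the stated bound, since $\kappa\beta d\ge2\log8>4$ and $\sqrt{24}+\sqrt3<7$. $\square$
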